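# Efficiency of logarithmic moments in the estimation of the characteristic exponent of stable laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best asymptotic efficiency with which the exponent $\alpha$ of a strictly stable law can be estimated from the first $k$ logarithmic moments and their signed versions. For a fixed interior law with $\alpha\ne1$, the exact order of the loss is found. It is a power of $k$, possibly with a logarithmic factor, determined by a complex zero of the density, and for $\alpha>1$ it decreases more slowly than $1/k$. For symmetric laws with $\alpha\to2$ and $k=(2-\alpha)^{-\gamma+o(1)}$, the efficiency has a limit, which is expressed through Bessel functions. Efficiency $0.9$ requires $\gamma\approx1.69$.

## 1. Introduction

Stable laws are a basic model for heavy-tailed data, and their most important parameter is the characteristic exponent $\alpha$. Their densities are rarely elementary, whereas all moments of $\log|X|$ are explicit. For this reason $\alpha$ is often estimated from logarithmic moments. The purpose of this work is to determine how far that method can be improved.

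Let $X_1,\dots,X_n$ be independent strictly stable random variables with density $g$ and characteristic function
$$
\hat g(\xi)=\exp\left\{-|e^{\tau}\xi|^{\alpha}e^{-i\pi\alpha\theta\,\mathrm{sign}(\xi)/2}\right\}.
$$
All components of $\vartheta=(\alpha,\theta,\tau)$ are unknown. We call $\vartheta$ *interior* if $0<\alpha<2$ and $|\theta|<\min(1,2/\alpha-1)$. Put $U=\mathrm{sign}\,X$ and $V=\log|X|$. In the book of Zolotarev (1986), $\theta$ and $\tau$ are estimated through the sample means of $U$ and $V$, and $\alpha^{-2}$ through their sample variances:
$$
\hat\nu=\frac6{\pi^2}s_V^2-\frac32s_U^2+1. \tag{1}
$$
Yanushkevichiene and Saenko (2013) computed the logarithmic moments up to order eight. They bounded the mean-square deviation of the resulting estimate of $\alpha$ by an explicit quantity of order $1/n$, and recommended the bound for $\alpha\ge1.5$.

The order $1/n$ is optimal at interior points, so the question concerns the constant. The natural way to reduce it is to use more moments. We say that an estimate has *order $k$*, where $k\ge2$, if it is a measurable function of the sample means of
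$$
U^iV^j,\qquad i=0,1,\quad j=0,\dots,k. \tag{2}
$$
Let $\mathcal H_k$ be the span of these functions in $L^2(g)$. Let $\ell=(\ell_\alpha,\ell_\theta,\ell_\tau)$ be the score vector and $I$ its covariance matrix, and let $I_k$ be the covariance matrix of the projection of $\ell$ on $\mathcal H_k$. Put
$$
\sigma_k^2=(I_k^{-1})_{11},\qquad \sigma_\infty^2=(I^{-1})_{11},\qquad e_k=\sigma_\infty^2/\sigma_k^2 .
$$
Section 2 shows that $\sigma_k^2$ is the local asymptotic minimax lower bound for all estimates of order $k$, and that one of them has this asymptotic variance. Thus $e_k$ is the best efficiency at order $k$. In its definition $n\to\infty$ with $k$ and $\vartheta$ fixed.

Let $\psi=(I^{-1}\ell)_1$ be the efficient influence function for $\alpha$. The two functions $v\mapsto\psi(\pm e^v)$ continue meromorphically to the strips $|\mathrm{Im}\,v|<\pi(1/\alpha\mp\theta)/2$. Each of their poles is a zero of the continued density $g(\pm e^v)$.

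Our two main results follow.

**Theorem 1.1.** *Let $\vartheta$ be interior and $\alpha\ne1$. Then each of the two functions has a pole in its strip. Let $b$ be the least distance from a pole of either function to the real axis, and let $m$ be the highest order of a pole at this distance. As $k\to\infty$,*
$$
1-e_k\asymp k^{-\kappa}(\log k)^{2m-2},\qquad \kappa=\frac{(1+\alpha)b}{\pi},\qquad 0<\kappa<\frac{(1+\alpha)(1-\alpha|\theta|)}{2\alpha}.
$$
*In particular, $k(1-e_k)\to\infty$ if $\alpha>1$.*

**Theorem 1.2.** *Let $\theta=0$ and $\alpha\uparrow2$. Let $k=k(\alpha)\ge2$ satisfy*
$$
\frac{\log k}{\log(1/(2-\alpha))}\to\gamma\in[0,\infty].
$$
*Then $e_k\to\mathcal E(\gamma)$, where $\mathcal E(0)=0$, $\mathcal E(\infty)=1$, and otherwise*
$$
\mathcal E(\gamma)=DK_1(D)e^{-D},\qquad\text{with $D>0$ defined by}\quad \frac{K_0(D)}{DK_1(D)}=\frac{3\gamma}2 .
$$
*Here $K_0$ and $K_1$ are the modified Bessel functions of the second kind.*

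Logarithmic moments of low order were used by Ma and Nikias (1995) and Kuruoğlu (2001); see also Masuda (2014). Lévy Véhel, Philippe and Robet (2021) combined them with other estimates. The likelihood method is efficient (DuMouchel, 1973), and characteristic function methods can come arbitrarily close to it (Feuerverger and McDunnough, 1981). Projection of scores on polynomials is classical (Jarrett, 1984). We know of no earlier rate for $e_k$, and of no result like Theorem 1.2.

The proofs concern polynomial approximation under exponentially decreasing weights. For Lipschitz functions the worst-case rate is logarithmic (Lubinsky, 2006; Bizeul and Klartag, 2025). From the latter paper we take the comparison with a Meixner–Pollaczek weight and the use of its generating function. Section 4 adapts ideas of weighted potential theory (Saff and Totik, 1997) and the use of $\bar\partial$-estimates for weighted polynomials (Berman, 2009).

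## 2. Algorithm for estimating the exponent from $k$ logarithmic moments

A shift of $V$ preserves $\mathcal H_k$, so we may work at $\tau=0$. Put
$$
w_\pm(v)=e^vg(\pm e^v),\qquad \rho_\pm=\frac{1\pm\theta}2 .
$$
We write $w,\rho$ for either pair and set
$$
A=\frac{\pi(1+\alpha)}{2\alpha},\qquad B=A-\pi\rho,\qquad \omega(v)=\frac{e^v}{1+e^{(1+\alpha)v}} .
$$
By Zolotarev (1986, Section 2.6),
$$
\int e^{sv}w(v)\,dv=\frac1\pi\sin(\pi\rho s)\,\Gamma(s)\,\Gamma(1-s/\alpha),\qquad -1<\mathrm{Re}\,s<\alpha. \tag{3}
$$
On each half-line the scores are $\partial_\alpha w/w$, $\pm\partial_\rho w/(2w)$ and $-w'/w$.

**Proposition 2.1.** *Let $\vartheta$ be interior. Then $w\asymp\omega$ on the real line. The function $w$ is holomorphic, and the scores are meromorphic, in $|\mathrm{Im}\,v|<B$. In each closed substrip the scores have finitely many poles, none of them real. At each end of the substrip they equal an affine function plus $O(e^{-\delta|\mathrm{Re}\,v|})$ for some $\delta>0$.*

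*Proof.* By Stirling's formula, the right side of (3) and its derivatives in $\alpha$ and $\rho$ are bounded on vertical lines by $e^{-B|\mathrm{Im}\,s|}$ times a power. Invert the transform, and move the line of integration slightly past $s=-1$ or $s=\alpha$. The residues give the leading terms
$$
\pi^{-1}\Gamma(1+1/\alpha)\sin(\pi\rho)\,e^{v}\quad\text{and}\quad \pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha\rho)\,e^{-\alpha v}
$$
at $-\infty$ and $+\infty$. The relative errors are exponentially small, uniformly in closed substrips. Both coefficients are positive. The same argument applies to the derivatives, where the double pole at $s=\alpha$ gives a term $ve^{-\alpha v}$. Finally, an interior stable density is positive on the real line. ∎

On the real line these estimates are locally uniform in $\vartheta$. Hence the information is continuous, and the model is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). The matrix $I_2$ is nonsingular, because Zolotarev's formulas recover $\vartheta$ smoothly from $\mathsf EU$, $\mathsf EV$ and $\mathsf EV^2$.

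Let $S_n$ be the vector of sample means of the nonconstant functions (2). Let $M(\vartheta)$ and $\Sigma(\vartheta)$ be the mean and covariance of these functions, which are explicit by (3), and let $\dot M$ be the Jacobian. Then $I_k=\dot M^{\top}\Sigma^{-1}\dot M$. Starting from Zolotarev's estimate $\tilde\vartheta$, define
$$
\hat\vartheta=\tilde\vartheta+I_k^{-1}\dot M^{\top}\Sigma^{-1}(S_n-M),
$$
where the quantities on the right are evaluated at $\tilde\vartheta$. This is the one-step method of moments (Hansen, 1982). It has order $k$, and by the delta method its first component has asymptotic variance $\sigma_k^2$.

**Proposition 2.2.** *For interior $\vartheta$ and any estimates $T_n$ of order $k$,*
$$
\lim_{c\to\infty}\liminf_{n\to\infty}\ \sup_{|\vartheta'-\vartheta|\le c/\sqrt n} n\,\mathsf E_{\vartheta'}(T_n-\alpha')^2\ge\sigma_k^2 .
$$

*Proof.* Fix $z\in\mathbb R^3$. Split $z^\top\ell$ into its projection on $\mathcal H_k$ and a residual $r$. Let $Z_n$ and $R_n$ be the sums of these two parts over the sample, divided by $\sqrt n$. The likelihood ratio of $\vartheta+z/\sqrt n$ to $\vartheta$ is
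$$
\mathcal L_n=\exp(Z_n+R_n-z^\top Iz/2)+o_P(1),
$$
and $Z_n$ is a function of $S_n$.

On each half-line separately, $r$ is orthogonal to $1,V,\dots,V^k$. Unless $r$ vanishes there, these functions and $r$ are analytic and linearly independent. A sum of $k+1$ independent copies of $(V,\dots,V^k,r)$ then has a density, because the Jacobian of the sum is a nonzero analytic function.

Prokhorov's theorem states that the central limit theorem holds in total variation if the covariance is finite and nonsingular and some convolution power has an absolutely continuous component (see Bally and Caramellino, 2016). Condition on the signs, and apply this theorem to the positive and the negative observations separately. It follows that the conditional law of $R_n$ given $S_n$ tends in probability to $N(0,z^\top(I-I_k)z)$.

By truncation,
$$
\mathsf E(\mathcal L_n\mid S_n)\ge\exp(Z_n-z^\top I_kz/2)-o_P(1).
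$$
The left side has mean one, and the exponential converges in law to a variable with mean one. Their difference therefore tends to zero in probability. Thus the laws of $S_n$ form a locally asymptotically normal family with information $I_k$. The local asymptotic minimax theorem of Hájek (1972) gives the claim. ∎

Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(g)$. The definition of $I_k$ gives
$$
\sigma_k^2=\min\{\|h\|^2:\ h\in\mathcal H_k,\ \langle h,\ell_\alpha\rangle=1,\ \langle h,\ell_\theta\rangle=\langle h,\ell_\tau\rangle=0\}\ \ge\ 1/(I_k)_{11}. \tag{4}
$$

## 3. Evaluation of the efficiency for a fixed stable law

We first relate polynomial approximation to complex poles, and then show that $\psi$ has such poles. Put
$$
\lambda=\frac{1+\alpha}{2\pi},\qquad \Delta_k(h)=\min_{\deg P\le k}\int(h-P)^2\omega\,dv .
$$

**Lemma 3.1.** *Let $h$ be real on the real axis and meromorphic near the strip $|\mathrm{Im}\,v|\le Y$. Suppose that it has finitely many poles in the strip, none on the real axis or the boundary, and that $h''$ decreases exponentially at both ends of the strip.*

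*(a) If there are no poles, then*
$$
\Delta_k(h)\le Ck^{-2\lambda Y}\left(\int|h''(v+iY)|\,dv\right)^2 .
$$

*(b) If the nearest poles are at distance $b$ from the axis and their highest order is $m$, then*
$$
\Delta_k(h)\asymp k^{-2\lambda b}(\log k)^{2m-2}.
$$

*(c) For any polynomial $P$ of degree at most $k$, where $k\ge2$, and for $|\mathrm{Im}\,v|\le Y$,*
$$
|P(v)|^2\le Ce^{C|\mathrm{Re}\,v|}\,k^{2\lambda|\mathrm{Im}\,v|}\log k\int|P|^2\omega .
$$

*For fixed $Y$, the constants in (a) and (c) are uniform for $\alpha$ in compact subsets of $(0,2]$.*

*Proof.* We use the variable $x=\lambda v$ and put $\varphi=\pi/(1+\alpha)$. After normalization the weight becomes
$$
\omega_0(x)=\frac{2\sin\varphi\ e^{2\varphi x}}{1+e^{2\pi x}},\qquad \int e^{i\xi x}\omega_0(x)\,dx=\frac{\sin\varphi}{\sin(\varphi+i\xi/2)} .
$$
The Meixner–Pollaczek polynomials $p_j$ form an orthonormal basis for this weight (Koekoek, Lesky and Swarttouw, 2010, Section 9.7; completeness follows from the exponential tails). Their generating function is
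$$
\sum_jp_j(x)z^j=(1-ze^{i\varphi})^{-1/2+ix}(1-ze^{-i\varphi})^{-1/2-ix}. \tag{5}
$$
Multiply (5) by $e^{i\xi x}\omega_0(x)$ and integrate. The result is $\sin\varphi/\{\sin(\varphi+i\xi/2)-z\sin(i\xi/2)\}$. Hence
$$
Q_j(\xi):=\int p_j(x)e^{i\xi x}\omega_0(x)\,dx=\frac{\sin\varphi}{\sin(\varphi+i\xi/2)}\left(\frac{\sin(i\xi/2)}{\sin(\varphi+i\xi/2)}\right)^j .
$$
Since $|\sin(\varphi+i\xi/2)|^2=\sin^2\varphi+\sinh^2(\xi/2)$, we have, for $j\ge2$,
$$
|Q_j(\xi)|\le C\min(1,\xi^2)\,e^{-|\xi|/2}\exp(-cje^{-|\xi|}). \tag{6}
$$
For fixed $\eta$ and $j\to\infty$, the same formula gives
$$
j^{1/2}e^{-ij\varphi}Q_j(\log j+\eta)\to-2ie^{i\varphi}\sin\varphi\ e^{-\eta/2}\exp\{-(1-e^{2i\varphi})e^{-\eta}\}. \tag{7}
$$

Regard $h$ as a function of $x$. Put $c_j=\int hp_j\omega_0\,dx$ and $H(\xi)=\int h''(x)e^{-i\xi x}dx$. For $j\ge2$, the function $p_j\omega_0$ is orthogonal to $1$ and $x$, so it is the second derivative of a Schwartz function. Two integrations by parts and Parseval's formula give
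$$
c_j=-\frac1\pi\,\mathrm{Re}\int_0^\infty H(\xi)Q_j(\xi)\,\xi^{-2}\,d\xi. \tag{8}
$$
Moreover, $\Delta_k(h)$ is a constant multiple of $\sum_{j>k}c_j^2$.

(a) Moving the line of integration gives $|H(\xi)|\le Ce^{-\lambda Y\xi}\int|h''(v+iY)|\,dv$. By (6) and (8),
$$
|c_j|\le Cj^{-\lambda Y-1/2}\int|h''(v+iY)|\,dv .
$$
Summing the squares proves (a).

(b) Put $y=\lambda b$. Let $x_l-iy$ be the poles of order $m$ on the line $\mathrm{Im}\,x=-y$. By the residue theorem, as $\xi\to+\infty$,
$$
\xi^{-2}H(\xi)=\xi^{m-1}e^{-y\xi}\Big(\sum_la_le^{-i\xi x_l}+o(1)\Big),\qquad a_l\ne0 .
$$
Substitute $\xi=\log j+\eta$ in (8). Using (6), (7) and dominated convergence, we obtain
$$
c_j=j^{-y-1/2}(\log j)^{m-1}\left\{\mathrm{Re}\big(e^{ij\varphi}T(j)\big)+o(1)\right\},\qquad T(j)=\sum_lb_l\,j^{-ix_l}.
$$
Here $b_l$ is a nonzero multiple of $a_l\,\Gamma(y+\tfrac12+ix_l)$, so $b_l\ne0$. The upper bound follows.

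For the lower bound, write
$$
2\{\mathrm{Re}(e^{ij\varphi}T)\}^2=|T|^2+\mathrm{Re}(e^{2ij\varphi}T^2)
$$
and sum over $k<j\le2k$. The second term contributes $O(1)$ by partial summation, since $e^{2i\varphi}\ne1$. The first contributes
$$
k\int_1^2\Big|\sum_lb_lk^{-ix_l}s^{-ix_l}\Big|^2ds+O(1).
$$
The functions $s^{-ix_l}$ are linearly independent and the moduli of their coefficients are fixed. The integral is therefore bounded below by a positive constant, which proves (b).

(c) On the circle $|z|=1-1/k$, the squared modulus of (5) is at most
$$
Ce^{2\pi|\mathrm{Re}\,x|}\,k^{2|\mathrm{Im}\,x|}\,|1-ze^{i\varphi}|^{-1}|1-ze^{-i\varphi}|^{-1}.
$$
The mean of the product of the last two factors is $O(\log k)$. Parseval's formula now bounds $\sum_{j\le k}|p_j(x)|^2$, and the Cauchy–Schwarz inequality gives (c). ∎

**Lemma 3.2.** *Let $\vartheta$ be interior and $\alpha\ne1$. For any real $c_1,c_2$, the function*
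$$
h=(\partial_\alpha w+c_1\partial_\rho w+c_2w')/w
$$
*has a pole in $|\mathrm{Im}\,v|<B$.*

*Proof.* Define
$$
\Lambda(\zeta)=\int_0^\infty\exp\{-u-(ue^{-\zeta})^\alpha\}\,du .
$$
This is the distribution function of $\log E_1-\alpha^{-1}\log E_2$, where $E_1,E_2$ are independent standard exponential variables. Thus $\int e^{s\zeta}\Lambda'(\zeta)\,d\zeta=\Gamma(1+s)\Gamma(1-s/\alpha)$. Comparison with (3) gives
$$
w(v)=\frac{\Lambda(v+i\pi\rho)-\Lambda(v-i\pi\rho)}{2\pi i}. \tag{9}
$$
Rotation of the ray of integration shows that $\Lambda$, $\Lambda'$ and $\partial_\alpha\Lambda$ are bounded in closed substrips of $|\mathrm{Im}\,\zeta|<A$.

If $\alpha<1$, the defining integral is an entire function of finite order of $e^{-\alpha\zeta}$. If $\alpha>1$, then
$$
\Lambda(\zeta)=e^\zeta\int_0^\infty\exp(-e^\zeta u-u^\alpha)\,du
$$
is such a function of $e^\zeta$. Accordingly, $w$ is entire of finite order in $e^{-\alpha v}$ or in $e^v$. The numerator of $h$ has the form $N_1+vN_2$, with $N_1,N_2$ of the same kind.

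We now examine the line $\zeta=x+iA$. Put $p=\alpha/(\alpha-1)$ and $\mu=\alpha^{-1/(\alpha-1)}e^{px}$, and let $px\to+\infty$. The substitution $u=i\mu t$ gives
$$
\Lambda(x+iA)=i\mu\int\exp\{i\mu(t^\alpha/\alpha-t)\}\,dt .
$$
The integral is over the ray $\arg t=\pi/(2\alpha)$ if $\alpha>1$, and over $\arg t=-\pi/2$ if $\alpha<1$. For $\Lambda'$ and $\partial_\alpha\Lambda$, the integrand acquires the respective factors
$$
-i\mu t^\alpha\qquad\text{and}\qquad \frac{i\mu}\alpha\,t^\alpha\Big(\log t+\frac{x}{\alpha-1}+\mathrm{const}\Big).
$$

Deform the contour into $[0,2]$ followed by the parallel ray from $2$. Along that ray, $\mathrm{Im}(t^\alpha/\alpha-t)$ increases at a rate at least $(2^{\alpha-1}-1)\sin(\pi/(2\alpha))$ in the first case, and at least $1-2^{\alpha-1}$ in the second. For each of the amplitudes $1$, $t^\alpha$ and $t^\alpha\log t$, the ray therefore contributes $O(1/\mu)$. So does a neighbourhood of $0$, by one integration by parts. The only stationary point is $t=1$, and it is nondegenerate. The method of stationary phase gives
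$$
|\Lambda|\asymp\mu^{1/2},\qquad \frac{\Lambda'}\Lambda=O(\mu),\qquad \frac{\partial_\alpha\Lambda}{\Lambda}\sim\frac{i\mu x}{\alpha(\alpha-1)} .
$$
On $\mathrm{Im}\,v=B$, the second term of (9) and its derivatives are bounded, because $|A-2\pi\rho|<A$. Consequently
$$
f(v)=\frac{h(v)}{v\,e^{pv}}
$$
has a nonzero limit along this line as $p\,\mathrm{Re}\,v\to+\infty$.

Suppose that $h$ has no pole in the open strip. Then, for small $\eta>0$, $f$ is holomorphic on a closed half-strip
$$
B-\eta\le\mathrm{Im}\,v\le B,\qquad p\,\mathrm{Re}\,v\ge x_0 .
$$
By Proposition 2.1 it tends to zero along the lower side.

An entire function of finite order is at least $\exp(-r^{C})$ in modulus on some arbitrarily large circles of radius $r$. Applied to $w$, this gives $|f|\le\exp(e^{C'|\mathrm{Re}\,v|})$ on a sequence of cross-sections going to infinity, with $C'$ independent of $\eta$. Take $\eta<\pi/C'$. The Phragmén–Lindelöf principle shows that $f$ is bounded in the half-strip. By Lindelöf's theorem, a bounded holomorphic function cannot have different limits along the two sides. This is a contradiction. (For these three classical theorems see Titchmarsh, 1939, Chapters 5 and 8.) ∎

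**Proof of Theorem 1.1.** The coefficient of $\ell_\alpha$ in $\psi$ is $\sigma_\infty^2>0$. Lemma 3.2 therefore applies on both half-lines. Together with Proposition 2.1, it shows that $b$ and $m$ are well defined and that
$$
0<b<\frac\pi2\Big(\frac1\alpha-|\theta|\Big).
$$
These are the stated bounds on $\kappa=2\lambda b$.

The matrix $J_k=I-I_k$ is the Gram matrix of the residuals of the scores. It tends to zero by Lemma 3.1(a). We have the identity
$$
I_k^{-1}-I^{-1}=I^{-1}J_kI^{-1}+I^{-1}J_kI_k^{-1}J_kI^{-1}.
$$
The $(1,1)$ entry of the first term is $\mathrm{dist}^2(\psi,\mathcal H_k)$. That of the second is smaller by a factor $O(\|J_k\|)$. An element of $\mathcal H_k$ is an arbitrary pair of polynomials in $V$ of degree at most $k$, one on each half-line. Since $w_\pm\asymp\omega$,
$$
\sigma_k^2-\sigma_\infty^2\sim\mathrm{dist}^2(\psi,\mathcal H_k)\asymp\Delta_k\big(\psi(e^{v})\big)+\Delta_k\big(\psi(-e^{v})\big).
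$$
Apply Lemma 3.1 with $Y$ slightly greater than $b$. Part (b) applies on a half-line that has a pole at distance $b$. On a half-line without such a pole, part (a) gives a term of smaller order. ∎

The Cauchy law $\alpha=1$, $\theta=0$ is not covered by the theorem, but it can be computed exactly. Here the density of $V$ is proportional to $\omega$. The function (5) equals $(1+z^2)^{-1/2}|X|^s$, with $s=(2/\pi)\arctan z$. Differentiation of $\mathsf E|X|^s$ shows that the coefficients $a_j$ of $\ell_\alpha$ and $b_j$ of $\ell_\tau$ have generating functions $s\Gamma'(1-s)/\Gamma(1-s)$ and $s$. The score $\ell_\theta$ is odd, so
$$
\sigma_k^{-2}=\sum_{j\le k}a_j^2-\Big(\sum_{j\le k}a_jb_j\Big)^2\Big/\sum_{j\le k}b_j^2 .
$$
Thus $\sigma_2^2=9/4$, which is the asymptotic variance given by (1). Since $\sigma_\infty^2=12/\pi^2$ (Matsui and Takemura, 2006), the efficiencies for $k=2,4,6,8$ are $0.540$, $0.732$, $0.807$ and $0.848$.

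## 4. Evaluation of the efficiency near the normal law

Throughout this section $\theta=\tau=0$. Put
$$
\varepsilon=2-\alpha,\qquad L=\log(1/\varepsilon),\qquad v_0=\tfrac12\log(4L),\qquad q(u)=\min(e^{2u},1).
$$
Let $W=2w$ be the density of $V$. The scores $\ell_\alpha,\ell_\tau$ are even functions of $X$, and $\ell_\theta$ is odd. Nagaev and Shkol'nik (1988) and Matsui (2005, Theorem 4.1) proved that, as $\varepsilon\to0$,
$$
I_{\alpha\alpha}\sim\frac1{4\varepsilon L},\qquad I_{\tau\tau}\to2,\qquad I_{\alpha\tau}=O(\log L). \tag{10}
$$
In particular, $\sigma_\infty^2\sim4\varepsilon L$.

**Lemma 4.1.** *For small $\varepsilon$ and all real $v,u$,*
$$
c\varepsilon\,\omega(v)\le W(v)\le C\omega(v),\qquad W(v_0+u)\le C\sqrt L\,e^{-Lq(u)}. \tag{11}
$$
*Uniformly for $u$ in compact subsets of $\mathbb R$,*
$$
\log W(v_0+u)=-Lq(u)+O(\log L). \tag{12}
$$
*Uniformly for $u$ in compact subsets of $(0,\infty)$,*
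$$
W(v_0+u)\sim\frac{\varepsilon}{2L}e^{-2u},\qquad \partial_\alpha W(v_0+u)\sim-\frac1{2L}e^{-2u}. \tag{13}
$$

*Proof.* For $7/4\le\alpha\le2$, move the inversion line in (3) to $\mathrm{Re}\,s=3$. Then $W$ is the sum of
$$
c_\alpha e^{-\alpha v},\qquad c_\alpha=\frac2\pi\Gamma(1+\alpha)\sin\frac{\pi\alpha}2\sim2\varepsilon,
$$
and a remainder. The remainder and its derivative in $\alpha$ are uniformly $O(e^{-3v})$. At $\alpha=2$ the remainder is the whole density
$$
W_2(v)=\pi^{-1/2}e^v\exp(-e^{2v}/4).
$$
Consequently, with $c_\alpha'\to-2$,
$$
W=W_2+c_\alpha e^{-\alpha v}+O(\varepsilon e^{-3v}),\qquad \partial_\alpha W=(c_\alpha'-vc_\alpha)e^{-\alpha v}+O(e^{-3v}).
$$
Fourier inversion shows that $\partial_\alpha g$ is bounded, so also $W=W_2+O(\varepsilon e^v)$. Use this last formula for $v$ below a large fixed constant, and the preceding ones above it. All the claims follow from
$$
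W_2(v_0+u)=2\sqrt{L/\pi}\ e^u\exp(-Le^{2u}).\qquad∎
$$

By (10) and (13), the information about $\alpha$ is asymptotically distributed over $u>0$ with density $2e^{-2u}$. We shall show that polynomials lose exactly the part lying in an interval $(0,d)$. The next lemma determines $d$.

The identities $K_0'=-K_1$ and $(DK_1)'=-DK_0$, together with $K_0<K_1$, show that $K_0/(DK_1)$ decreases from $\infty$ to $0$. Thus $D$ in Theorem 1.2 is well defined. The function $\mathcal E$ is continuous and increases from $0$ to $1$.

**Lemma 4.2.** *Let $0<\gamma<\infty$ and $t=3\gamma/(2\pi)$. Define $a,d$ by*
$$
d-a=D,\qquad e^{a+d}=\frac1{DK_1(D)} .
$$
*Then $a<0<d$ and $e^{-2d}=\mathcal E(\gamma)$. Put $S=(-\infty,a]\cup[d,\infty)$. There is a Lipschitz subharmonic function $G$ on $\mathbb C$, symmetric under conjugation and harmonic off $S$, such that:*

1. *$G\le(q-1)/2$ on $\mathbb R$, with equality on $S$, and $G<0$ on $(0,d)$;*
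2. *$|G(z)-t|\mathrm{Im}\,z||\le C_0$ for some constant $C_0$;*
3. *$G(x+iy)\ge c|y|$ in a neighbourhood of each compact subset of $(d,\infty)$, with $c>0$ depending on the subset.*

*Proof.* We have $e^{-2d}=DK_1(D)e^{-D}$ and $e^{-2a}=DK_1(D)e^D$. Both tend to $1$ as $D\to0$. The first decreases and the second increases, so $a<0<d$.

Let $R(z)=\sqrt{(z-a)(d-z)}$ be the branch on $\mathbb C\setminus S$ that is positive on $(a,d)$. Define
$$
F(z)=\frac{R(z)}\pi\int_{-\infty}^a\frac{e^{2s}\,ds}{|R(s)|(z-s)},\qquad G(z)=\mathrm{Re}\int_d^zF(\zeta)\,d\zeta .
$$
Put $s_0=(a+d)/2$. The substitution $s=s_0-(D/2)\cosh\eta$ gives
$$
\int_{-\infty}^a\frac{e^{2s}\,ds}{|R(s)|}=e^{a+d}K_0(D)=\pi t,\qquad
\int_{-\infty}^a\frac{(s_0-s)e^{2s}\,ds}{|R(s)|}=\frac D2e^{a+d}K_1(D)=\frac12. \tag{14}
$$
The density in the Cauchy integral is smooth and decreases exponentially. Its inverse square root singularity at $a$ is cancelled by $R$. Hence $F$ is bounded and continuous in the closed upper half-plane. Since $R(z)\sim-iz$ there, (14) gives $F(z)\to-it$ at infinity.

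For $x>d$ we have $R(x+i0)=-i|R(x)|$. Thus $\mathrm{Re}\,F=0$ and $\mathrm{Im}\,F<0$ there. For $x<a$ we have $R(x+i0)=i|R(x)|$, and the Plemelj formula gives
$$
\mathrm{Re}\,F=e^{2x},\qquad -\mathrm{Im}\,F=\frac{|R(x)|}\pi\ \mathrm{p.v.}\!\int_{-\infty}^a\frac{f(s)\,ds}{\sqrt{a-s}\,(s-x)},\qquad f(s)=\frac{e^{2s}}{\sqrt{d-s}} .
$$
This principal value vanishes when $f$ is replaced by a constant. We may therefore replace $f(s)$ by $f(s)-f(x)$. Since $f$ increases, the integral is positive.

Thus $\partial_yG(x+i0)=-\mathrm{Im}\,F>0$ in the interior of $S$. By symmetry, $G$ extends to a Lipschitz function whose Laplacian is a positive measure on $S$. Also $G=0$ on $[d,\infty)$. This proves subharmonicity and property 3.

For $s<a$,
$$
\frac1\pi\int_a^d\frac{R(x)\,dx}{x-s}=s_0-s-|R(s)|.
$$
By (14), $\int_a^dF=(1-e^{2a})/2$. Hence $G(a)=(e^{2a}-1)/2$, and $G=(q-1)/2$ on all of $S$.

For $a<x<d$,
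$$
0<F(x)\le\frac{e^{2a}}\pi\int_{-\infty}^a\sqrt{\frac{x-a}{a-s}}\,\frac{ds}{x-s}=e^{2a}.
$$
So $G(x)<0$ and $G(x)\le(e^{2x}-1)/2$ on this interval. This proves property 1.

Finally, $G-t\,\mathrm{Im}\,z$ is harmonic and $o(|z|)$ in the upper half-plane, and bounded on its boundary. It is therefore bounded, which is property 2. ∎

**Proof of Theorem 1.2.** Since $e_k$ increases with $k$, it suffices to treat $0<\gamma<\infty$. Note that $\lambda\log k/L\to t$.

*Upper bound on the efficiency.* The projection of $\ell_\alpha$ on $\mathcal H_k$ is even in $X$, so it is a polynomial in $V$. Let $P$ be its multiple with $\|P\|^2=\varepsilon$. Then
$$
(I_k)_{11}=\langle P,\ell_\alpha\rangle^2/\varepsilon .
$$
By (11), $\int P^2\omega\le C$. Lemma 3.1(c) gives, locally uniformly in $z\in\mathbb C$,
$$
L^{-1}\log|P(v_0+z)|\le t|\mathrm{Im}\,z|+o(1). \tag{15}
$$

Let $J$ be a fixed real interval of length at most one. By (12),
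$$
\int_JP(v_0+u)^2du\le\exp\{L(\max_Jq-1)+O(\log L)\}.
$$
By (15), $|P(v_0+z)|\le e^{CL}$ on the disc of radius two about the centre of $J$. Hence a Taylor polynomial of degree $O(L)$ approximates this function on $J$ within $e^{-L}$. For a polynomial of degree $j$, the maximum on $J$ is at most $(j+1)|J|^{-1/2}$ times the norm in $L^2(J)$, as the Legendre expansion shows. Taking short intervals, we obtain, locally uniformly in real $u$,
$$
L^{-1}\log|P(v_0+u)|\le(q(u)-1)/2+o(1). \tag{16}
$$

The function $L^{-1}\log|P(v_0+z)|-G(z)$ is subharmonic in $\{|z|<N\}\setminus S$. By (16) it is at most $o(1)$ on the slits. By (15) it is at most $C_0+o(1)$ on the circle. Let $K$ be a compact subinterval of $(0,d)$. The harmonic measure of the circle tends to zero as $N\to\infty$, uniformly on $K$. Therefore
$$
\limsup_{\varepsilon\to0}L^{-1}\log\max_{u\in K}|P(v_0+u)|\le\max_KG<0 .
$$

It follows from (13) that the set $v_0+K$ contributes $O(e^{-cL})$ to $\langle P,\ell_\alpha\rangle$. On its complement we use the Cauchy–Schwarz inequality. By (10) and (13), the integral of $\ell_\alpha^2W$ over the complement is
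$$
\frac1{4\varepsilon L}\Big(1-\int_K2e^{-2u}du+o(1)\Big).
$$
Letting $K$ increase to $(0,d)$, we obtain $\limsup4\varepsilon L\,(I_k)_{11}\le e^{-2d}$. By (4) and (10), $\limsup e_k\le\mathcal E(\gamma)$.

*Lower bound on the efficiency.* Fix $0<\gamma'<\gamma$. Let $G,t',d'$ be given by Lemma 4.2 for $\gamma'$. Let $\chi\ge0$ be a nonzero smooth function with compact support in $(d',\infty)$. We shall approximate $\chi(V-v_0)$ by a polynomial of degree at most $k$.

Put $\chi_1(x)=e^{x^2}\chi(x)$ and
$$
\tilde\chi(x+iy)=\eta(y)\sum_{j=0}^3\chi_1^{(j)}(x)\frac{(iy)^j}{j!},
$$
where $\eta$ is a smooth even cutoff equal to one near zero. Choose its support so small that $G\ge c|y|$ on the support of $\tilde\chi$. We have $|\bar\partial\tilde\chi|\le C|y|^3$. Hence
$$
|\bar\partial\tilde\chi|\le CL^{-3}e^{LG},\qquad \int_{\mathbb C}|\bar\partial\tilde\chi|^2e^{-2LG}\le CL^{-7}.
$$
Since $2LG$ is subharmonic, Hörmander's theorem (1990, Theorem 4.4.2) gives a solution of $\bar\partial r=\bar\partial\tilde\chi$ with
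$$
\int_{\mathbb C}|r|^2e^{-2LG}(1+|z|^2)^{-2}\le\int_{\mathbb C}|\bar\partial\tilde\chi|^2e^{-2LG}.
$$
After symmetrization we may assume $r(\bar z)=\overline{r(z)}$.

On the disc $\mathcal B$ of radius $1/L$ about $z$, the Cauchy–Pompeiu formula gives
$$
|r(z)|\le CL\|r\|_{L^2(\mathcal B)}+CL^{-1}\sup_{\mathcal B}|\bar\partial r| .
$$
Since $G$ is Lipschitz, $LG$ varies by $O(1)$ on this disc. Thus
$$
|r(z)|\le CL^{-5/2}(1+|z|^2)e^{LG(z)}. \tag{17}
$$
The function $f(z)=e^{-z^2}(\tilde\chi(z)-r(z))$ is entire and real on the real axis. By (17), property 1 of Lemma 4.2 and (11),
$$
\int(f-\chi)^2(u)\,W(v_0+u)\,du\le CL^{-9/2}\varepsilon .
$$

For fixed $Y$, property 2, (17) and Cauchy's estimate give
$$
\int|f''(x+iY)|\,dx\le C_Y\exp\{L(t'(Y+1)+C_0)\}.
$$
By Lemma 3.1(a),
$$
\Delta_k\big(f(\cdot-v_0)\big)\le C_Y\exp\{2L(t'+C_0-(t-t')Y+o(1))\}.
$$
Since $t>t'$, this is $O(\varepsilon^2)$ when $Y$ is large enough. Now write $\chi$ for the variable $\chi(V-v_0)$. Using $W\le C\omega$, we obtain a polynomial $P$ of degree at most $k$ with
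$$
\|P-\chi\|=o\big(\sqrt{\varepsilon/L}\big).
$$

It remains to remove the scale parameter. We have $\langle\chi,\ell_\tau\rangle=\mathsf E\chi'(V-v_0)=O(\varepsilon/L)$. By (10), it follows that $\langle P,\ell_\tau\rangle=o(\sqrt{\varepsilon/L})$. Put
$$
h=P-\langle P,\ell_\tau\rangle V .
$$
Since $\langle V,\ell_\tau\rangle=1$ and $h$ is even in $X$, it is orthogonal to $\ell_\tau$ and $\ell_\theta$. Since $\|V\|$ is bounded, $\|h-\chi\|=o(\sqrt{\varepsilon/L})$. By (10) and (13),
$$
\|h\|^2\sim\frac\varepsilon{2L}\int\chi^2e^{-2u}du,\qquad \langle h,\ell_\alpha\rangle\sim-\frac1{2L}\int\chi e^{-2u}du .
$$
Formula (4) now gives
$$
\liminf e_k\ge\frac{2\left(\int\chi e^{-2u}du\right)^2}{\int\chi^2e^{-2u}du}.
$$
Let $\chi$ increase to the indicator of $(d',\infty)$. The right side tends to $e^{-2d'}=\mathcal E(\gamma')$. Letting $\gamma'\uparrow\gamma$ completes the proof. ∎

The formula of Theorem 1.2 gives the following rounded values.

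| Limiting efficiency $\mathcal E(\gamma)$ | 0.1 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| Exponent $\gamma$ in $k=(2-\alpha)^{-\gamma+o(1)}$ | 0.35 | 0.74 | 1.69 | 3.16 |

## 5. Conclusion

For a fixed interior law with $\alpha\ne1$, additional logarithmic moments remove the loss of efficiency only at a power rate, whose exponent is given by a complex zero of the density. Near the normal law the obstruction is stronger. For symmetric laws, every fixed number of moments has efficiency tending to zero, and a prescribed efficiency in $(0,1)$ requires $(2-\alpha)^{-\gamma+o(1)}$ moments with an explicit $\gamma$. These bounds hold for all measurable functions of the moments, so no other way of combining them can do better.

The efficiencies considered here take $n\to\infty$ first. Orders $k$ growing with $n$, laws on the boundary of the parameter domain, and shifted Cauchy laws have not been treated.
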